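\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\risk}{\mathcal R_n}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title{Which Treatment Effects Have Doubly Robust Estimators\\ for Competing Risks Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional cause-specific hazard difference has a doubly robust root-$n$ estimator. We determine which other conditional treatment effects do, and the best that can be achieved for those that do not, when the effects of the covariates are unrestricted. For contrasts of the cause-specific hazards we find all doubly robust scores. There are none unless the contrast fixes the all-cause hazard difference. Among cause-by-cause contrasts, only the hazard differences of all causes taken jointly allow doubly robust root-$n$ estimation. For an analytic scalar contrast of hazards and cumulative incidence functions, the optimal rate of doubly robust estimation over a sufficiently short follow-up is always $n^{-k/(2k+1)}$, where $k\in\{0,1,\ldots,\infty\}$ is read from a Taylor expansion. Every $k$ occurs, and explicit estimators attain the rates. For the cause-specific Cox, Fine--Gray and proportional odds effects the optimal rate is $n^{-1/3}$, whatever the length of follow-up.
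\end{abstract}

\section{Introduction}

This paper is prompted by an analysis of the Honolulu-Asia Aging Study, in which Rava and Xu (2023) estimated the effect of mid-life drinking on cognitive impairment, with death as a competing risk. They assumed that exposure shifts each cause-specific hazard by a constant, left the effects of the covariates unrestricted, and derived doubly robust scores for the shifts. These scores are unbiased if either the outcome model is correct or the models for treatment and censoring are. For a single type of failure such scores are due to Dukes et al.\ (2019) and Hou et al.\ (2023).

Most analyses of competing risks instead report a cause-specific hazard ratio or the ratio of Fine and Gray (1999), often for one cause only. Is the same protection available for these effects? Can the joint treatment of all causes, which Rava and Xu point out in their Remark 2, be avoided? When the answer is no, how much is lost?

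Robins and Rotnitzky (2001) and Tchetgen Tchetgen et al.\ (2010) showed that a conditional odds ratio has no doubly robust score based on the propensity score. Ying (2024) characterized double robustness of a given score through tangent spaces. Gabriel et al.\ (2024) showed that weighted Cox regression is not doubly robust, and conjectured that no estimator of the conditional hazard ratio is. These results concern estimating functions and do not give the accuracy that other procedures can reach. Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2025) obtained lower bounds for all estimators of certain nonparametric functionals. In their results the error is either doubly robust or contains the squared error of the outcome model. An effect that is constant in time is overidentified, and we will see that it can fall strictly between these two cases.

In the following we classify treatment effects by their optimal rate of doubly robust estimation. For vector contrasts of the cause-specific hazards there are exactly three cases: rate $n^{-1/2}$, rate $n^{-1/3}$, and no uniform consistency. The model of Rava and Xu is the only cause-by-cause model in the first case. For scalar contrasts that may also involve time and the cumulative incidence functions, the three cases extend to the sequence of rates $n^{-k/(2k+1)}$. The lower bounds hold even in a randomized trial with a known censoring distribution.

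Three earlier ideas enter the proofs. Robins and Ritov (1997) used uniformity over the outcome law, with the treatment and censoring laws known, to formalize protection against misspecification. Our Lemma \ref{lem:mix} is their mixture argument. The collapsibility of additive hazards, and its failure in the Cox model, are discussed by Martinussen and Vansteelandt (2013). Estimation from the earliest events is familiar in frailty models (Elbers and Ridder, 1982; Ishwaran, 1996; Horowitz, 1999). Slow polynomial rates arise there from moment or smoothness conditions, whereas here the effect measure determines the rate.

Section \ref{sec:scores} describes all doubly robust scores for hazard contrasts. Section \ref{sec:rates} gives the estimators and the optimal rates, and Section \ref{sec:app} applies them to standard models. Section \ref{sec:disc} contains a discussion. All proofs are in the Supplementary Materials.

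\subsection{Model and Notation}

Let $T$ be the failure time, $\epsilon\in\{1,\ldots,J\}$ its cause, $C\le\tau$ the censoring time, $A\in\{0,1\}$ the treatment and $Z$ the covariates. We assume that $C\perp(T,\epsilon)\mid A,Z$ and that the law of $Z$ has no atoms. We observe $n$ independent copies of $A$, $Z$, the at-risk process $Y(t)=I(T\wedge C\ge t)$ and the vector $N(t)$ with components $I(T\le t\wedge C,\epsilon=j)$.

Given $A=a$ and $Z=z$, let $h_a(t|z)\in\R^J$ be the cause-specific hazards. The survival function is $S_a=\exp(-\int_0^t\one^\top h_a)$, the subdensities are $f_a=h_aS_a$, and the cumulative incidence functions are $F_a=\int_0^tf_a$. We stack the two arms as $h=(h_1,h_0)$, and likewise for $f$ and $F$. The law of $(A,C)$ given $Z$ is called the \emph{design}. We assume
\[
\rho_a(t|z)=P(A=a,\,C\ge t\mid Z=z)\ge\underline\rho>0,\qquad t\le\tau .
\]

We consider two families of models. In the first, $h$ takes values in $K=(\underline h,\bar h)^{2J}$, where $0<\underline h<\bar h<\infty$, and a \emph{hazard contrast} is constant:
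\begin{equation}\label{modelH}
g\{h_1(t|z),h_0(t|z)\}=\beta\in\R^p\qquad\text{for all }t\le\tau\text{ and all }z .
\end{equation}
Apart from this, $h$ is an arbitrary measurable function.

\begin{assumption}\label{assH}
The function $g$ is continuously differentiable near $\bar K$. The matrices $\partial g/\partial h_1$ and $\partial g/\partial h_0$ have rank $p$ on $K$.
\end{assumption}

We write $L_\beta=\{\eta\in K:g(\eta)=\beta\}$ for the level sets, and $d(\eta)=\one^\top\eta_1-\one^\top\eta_0$ for the all-cause hazard difference. Rava and Xu take $g=h_1-h_0$.

In the second family the contrast is a scalar function of $(t,F,f)$, which allows both cause-specific and subdistribution hazards. Let $y$ be the cumulative incidence of cause 1 under treatment, and $x$ the other $2J-1$ coordinates of $F$. Solving the contrast for $y'$ gives, for every $z$,
\begin{equation}\label{modelG}
y'=\Phi(t,x,y,x';\beta),\qquad x(0)=0,\quad y(0)=0 .
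\end{equation}
Here $\beta$ lies in a compact interval $\mathcal B$ of positive length. The nuisance parameter $x'(t|z)$ is any measurable function with values in a bounded open convex set $D$, where $\bar D\subset(0,\infty)^{2J-1}$.

\begin{assumption}\label{assG}
All solutions of \eqref{modelG} exist on $[0,\tau]$, with $y'$, $S_0$ and $S_1$ bounded away from zero. The function $\Phi$ is real analytic near the closure of the set of arguments that these solutions visit, and $\partial_\beta\Phi(0,0,0,\lambda;\beta)>0$ on $\bar D\times\mathcal B$.
\end{assumption}

Let $\hat\rho_a\in[\underline\rho,1]$ and $\hat h\ge0$ be working values, with $\hat h$ bounded by a fixed constant. They may be fitted on an independent sample, and we treat them as fixed. Their errors are
\[
b_n^2=E\sup_{t,a}|\hat\rho_a(t|Z)-\rho_a(t|Z)|^2,\qquad c_n^2=E\sup_t|\hat h(t|Z)-h(t|Z)|^2 .
\]
We call an estimator \emph{doubly robust at rate $r_n$} if
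\[
E|\hat\beta-\beta|\lesssim r_n+b_nc_n
\]
uniformly over the model, the designs and the working values. The symbol $\lesssim$ hides a constant factor. This definition includes model double robustness, where one error is $O(n^{-1/2})$ and the other is only bounded, as well as rate double robustness.

For lower bounds we fix any design and any law of $Z$, treat both as known, and put
\[
\risk=\inf_{\hat\beta}\ \sup E|\hat\beta-\beta| ,
\]
with the supremum over all outcome laws in the model. Taking $b_n=0$ shows that no estimator is doubly robust at a rate faster than $\risk$. We say that \emph{the optimal rate is $r_n$} if $\risk\gtrsim r_n$ and some estimator is doubly robust at rate $r_n$.

\section{Doubly robust scores}\label{sec:scores}

Fix $\beta$ and condition on $Z=z$. Take a working design, and working hazards $h^*$ that satisfy the model with effect $\beta$. A star denotes a quantity computed from this working law, and $dM^*=dN-Yh_A^*dt$.

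A function $\psi$ of one observation, square integrable under the working law, is a \emph{doubly robust score} if it has mean zero whenever the effect is $\beta$ and either the design or the hazards equal their working values. We identify functions that agree almost surely under the working law.

\begin{theorem}\label{thm:scores}
Consider model \eqref{modelH} under Assumption \ref{assH}. If $d$ is not constant on $L_\beta$, then zero is the only doubly robust score. If $d$ is constant on $L_\beta$, the doubly robust scores are exactly
\begin{equation}\label{score}
\psi=\int_0^\tau\frac{w_A(t)^\top dM^*(t)}{\rho^*_A(t)S^*_A(t)},
\end{equation}
where $w=(w_1,w_0)$ is square integrable and $w(t)$ is orthogonal to $L_\beta-L_\beta$ for almost all $t$.
\end{theorem}

\noindent\underline{\it Remark 1}: For $g=h_1-h_0$ the condition is $w_0=-w_1$, which covers both scores of Rava and Xu. If the effect on even one cause is left unspecified, $d$ is not constant and no score remains.

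\medskip\noindent\underline{\it Remark 2}: For hazard ratios $h_{1j}=\beta_jh_{0j}$ we have $d=\sum_j(\beta_j-1)h_{0j}$, so a score exists only when every ratio is one. With unrestricted covariate effects, the conjecture of Gabriel et al.\ therefore holds for scores. The next section shows that it also holds for uniformly root-$n$ estimators, although a slower doubly robust estimator exists.

\section{Estimation and optimal rates}\label{sec:rates}

Let $\bar F(t)=EF(t|Z)$ and $\bar S_a=1-\one^\top\bar F_a$. Compute $\hat S_a$ and $\hat F_a$ from $\hat h$, and put $d\hat M=dN-Y\hat h_Adt$. Suppressing $Z$, define
\begin{equation}\label{aipw}
\tilde F_a(t)=\hat F_a(t)+I(A=a)\int_0^t\frac{\hat S_a(s)I_J-\{\hat F_a(t)-\hat F_a(s)\}\one^\top}{\hat\rho_a(s)\hat S_a(s)}\,d\hat M(s).
\end{equation}
The sample mean $F_n=\mathbb P_n\tilde F$ is the usual augmented inverse probability weighted estimator of $\bar F$; see Ozenne et al.\ (2020). We need its error near time zero.

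\begin{lemma}\label{lem:aipw}
In both models, $E|F_n(t)-\bar F(t)|\lesssim(t/n)^{1/2}+t\,b_nc_n$ for $t\le\tau$.
\end{lemma}

\subsection{Contrasts of the cause-specific hazards}

We estimate a point $\hat\eta$ of $L_\beta$, project it onto $\bar K$, and apply $g$. There are two choices of $\hat\eta$. Let $S_{n,a}$ be $1-\one^\top F_{n,a}$ truncated to $[e^{-J\bar h\tau},1]$. The first choice uses the whole follow-up:
\begin{equation}\label{est1}
\hat\eta_a=\frac{\int_0^\tau e^{a\hat\delta t}dF_{n,a}(t)}{\int_0^\tau e^{a\hat\delta t}S_{n,a}(t)dt},
\qquad \hat\delta=\frac1\tau\log\frac{S_{n,0}(\tau)}{S_{n,1}(\tau)} .
\end{equation}
The second uses an initial window $[0,t_0]$:
\begin{equation}\label{est2}
\hat\eta_a=\frac1{t_0}\,\mathbb P_n\int_0^{t_0}\left\{\hat h_a\,dt+\frac{I(A=a)}{\hat\rho_a\hat S_a}\,d\hat M\right\}.
\end{equation}

\begin{theorem}\label{thm:tri}
Consider model \eqref{modelH} under Assumption \ref{assH}, with any $\tau>0$.
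\begin{enumerate}
\item[(a)] If every $L_\beta$ is convex and $d$ is constant on each, the optimal rate is $n^{-1/2}$. It is attained by \eqref{est1}.
\item[(b)] If every $L_\beta$ is convex and $d$ is not constant on some $L_\beta$, the optimal rate is $n^{-1/3}$. It is attained by \eqref{est2} with $t_0=\tau n^{-1/3}$.
\item[(c)] If some $L_\beta$ is not convex, then $\risk\gtrsim1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $g=\{g_j(h_{1j},h_{0j})\}_{j\in\mathcal J}$ compare the arms cause by cause and satisfy Assumption \ref{assH}. A doubly robust root-$n$ estimator exists if and only if $\mathcal J$ contains all causes and each $g_j$ is a one-to-one function of $h_{1j}-h_{0j}$.
\end{corollary}

In case (b), a consistent outcome model improves the rate. It does not restore root-$n$ unless its error is $O(n^{-1/4})$, even when the design is known.

\begin{proposition}\label{prop}
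In case (b) there is $c_0>0$ such that the following holds for $n^{-1/4}\le c\le c_0$. If $c_n\le c$, then \eqref{est2} with $t_0=\tau(nc^4)^{-1/3}$ gives $E|\hat\beta-\beta|\lesssim(c^2/n)^{1/3}+b_nc_n$. Conversely, for some constant $\hat h$, the risk $\risk$ restricted to $\sup_{t,z}|h-\hat h|\le c$ is $\gtrsim(c^2/n)^{1/3}$.
\end{proposition}

\subsection{General scalar contrasts}

The rate in model \eqref{modelG} depends on how closely its solutions obey a linear equation near time zero. Fix $\lambda_0\in D$. For $\gamma\in\mathcal B$, let $(x_0,y_0)$ be the solution with $\beta=\gamma$ and $x_0=\lambda_0t$. Let $\Phi_x,\Phi_y,\Phi_\lambda$ be the derivatives of $\Phi$ with respect to $x,y,x'$ along this solution, viewed as functions of $t$. With $\mu=\exp(-\int_0^t\Phi_y)$, define
\[
u=x-x_0,\qquad v=\mu\,(y-y_0-\Phi_\lambda^\top u),\qquad B=\mu\,(\Phi_x+\Phi_y\Phi_\lambda-\Phi_\lambda') .
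\]
This change of coordinates is affine. When $\beta=\gamma$, it turns \eqref{modelG} into
\begin{equation}\label{normal}
v'=B(t;\gamma)^\top u+Q(t,u,v,u';\gamma).
\end{equation}
Here $Q$ is $\mu$ times the remainder of the first order Taylor expansion of $\Phi$, so it vanishes to second order at $(u,v,u')=0$.

For an analytic function of $t$ and other variables, let ${\rm ord}_t$ be the lowest power of $t$ whose coefficient is not identically zero. We use the conventions ${\rm ord}_t\,0=\infty$ and $t^\infty=0$. Put
\begin{equation}\label{order}
m=2+{\rm ord}_t\,B(t;\gamma),\qquad k={\rm ord}_t\,Q(t,tU,t^mV,L;\gamma),
\end{equation}
where $U,V,L,\gamma$ are free variables. We call $k$ the \emph{order} of the model. The linear part of \eqref{normal} gives an affine functional of $F$, and with it an estimator:
\begin{equation}\label{est3}
\Psi_t(\gamma;F)=v(t)-\int_0^tB^\top u\,ds,\qquad
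\hat\beta=\arg\min_{\gamma\in\mathcal B}|\Psi_{t_0}(\gamma;F_n)| .
\end{equation}

\begin{theorem}\label{thm:main}
Consider model \eqref{modelG} under Assumption \ref{assG}. Let $r_n=n^{-k/(2k+1)}$, read as $n^{-1/2}$ if $k=\infty$. There is $\tau_0>0$, depending on the model, such that:
\begin{enumerate}
\item[(a)] If $k\ge1$, then \eqref{est3} with $t_0=\kappa n^{-1/(2k+1)}$ and a small constant $\kappa>0$ is doubly robust at rate $r_n$, whatever $\tau$.
\item[(b)] If $\tau\le\tau_0$, then $\risk\gtrsim r_n$. Hence the optimal rate is $r_n$.
\item[(c)] If $k=\infty$, every $\beta$ has a doubly robust score whose mean under the working design vanishes only when the true effect is $\beta$. If $k<\infty$ and $\tau\le\tau_0$, there is a $\beta$ at which zero is the only doubly robust score.
\end{enumerate}
\end{theorem}

It follows that $k$ does not depend on $\lambda_0$. The main work is in part (b). The effect is visible at every time, so two heterogeneous populations with different effects must be made almost indistinguishable over the entire follow-up.

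\section{Application}\label{sec:app}

Table \ref{tab} applies the results to standard effect measures. The rows citing Theorem \ref{thm:tri} follow by inspecting the level sets.

\begin{table}[h]
\caption{Optimal rates of doubly robust estimation, $J\ge2$.}\label{tab}
\centering\small
\begin{tabular}{lll}
\hline\hline
Constant conditional effect & Case & Rate\\ \hline
Hazard differences of all causes & Theorem \ref{thm:tri}(a) & $n^{-1/2}$\\
All-cause hazard difference, alone or with the hazard ratio of cause 1 & Theorem \ref{thm:tri}(a) & $n^{-1/2}$\\
Subdistribution hazard difference; ratio of cumulative incidences & $k=\infty$ & $n^{-1/2}$\\
Hazard differences of some but not all causes & Theorem \ref{thm:tri}(b) & $n^{-1/3}$\\
Cause-specific hazard ratios & Theorem \ref{thm:tri}(b) & $n^{-1/3}$\\
Fine--Gray ratio; odds ratio of cumulative incidences & $k=1$ & $n^{-1/3}$\\
$h_{11}^\alpha-h_{01}^\alpha$ with $\alpha\ne0,1$ & Theorem \ref{thm:tri}(c) & $1$\\ \hline
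\end{tabular}
\end{table}

For the other rows, let $x_1$ be the cumulative incidence of cause 1 under control. A constant subdistribution hazard difference means $1-y=e^{-\beta t}(1-x_1)$. This relation is affine, so $k=\infty$.

Next consider the transformation model $H(y)=\beta H(x_1)$, where $H$ is analytic, $H(0)=0$ and $H'>0$. Then $y=\varphi_\beta(x_1)$ with $\varphi_\beta=H^{-1}(\beta H)$, and we may take $\Phi=\varphi_\beta'(x_1)x_1'$. This gives $B\equiv0$. If $H(s)=s+\alpha s^{j+1}+\cdots$ with $\alpha\neq0$, then
\[
\varphi_\beta(s)=\beta s+\alpha(\beta-\beta^{j+1})s^{j+1}+\cdots,
\]
so $k=j$. Thus every positive order occurs, and $k=\infty$ only for linear $H$.

The Fine--Gray model has $H(s)=-\log(1-s)$, and the proportional odds model has $H(s)=s/(1-s)$. Both have $k=1$. In both, $\varphi_\beta''$ has no zero when $\beta\ne1$, and Remark 3 in the proof shows that the condition $\tau\le\tau_0$ is then unnecessary.

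\section{Discussion}\label{sec:disc}

The choice of effect measure determines how much protection against a wrong outcome model is available. Among cause-by-cause hazard contrasts, root-$n$ protection forces the model of Rava and Xu. A cause-specific hazard ratio can still be estimated at the root-$n$ rate if the all-cause difference is also constant. Without that assumption the rate is $n^{-1/3}$, and it is attained using only the earliest events.

Our models restrict neither the covariate effects nor the smoothness of the hazards in time. Smaller models, such as one in which the covariates also act proportionally, may allow faster rates. We have also taken the second nuisance parameter to be the design. One can instead model treatment within the risk sets, as in Vansteelandt et al.\ (2024), but that quantity depends on the outcome law and is unknown even in a trial.

Theorem \ref{thm:main} is limited to scalar effects, and its condition on $\tau$ cannot be dropped in general. For example, $y'=\beta+x'+(t-t_1)x'^2$ with $J=1$ and $t_1>0$ has order zero. Yet if $\tau>t_1$, the slope of $y-x$ near $t_1$ gives a uniformly consistent estimator. We have not classified such exceptional times, nor vector contrasts that involve the cumulative incidence functions.

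\section{Supplementary materials}

Throughout, $\|\cdot\|_2$ is the norm of $L^2[0,\tau]$.

\subsection{Proof of Theorem \ref{thm:scores}}

We first show that every doubly robust score has the form \eqref{score} for some $w$. This part applies to both models. In arm $a$, let $\psi_a(t)\in\R^J$ be the values of $\psi$ for a failure at $t$, and $\psi_a^c(t)$ its value for censoring at $t$.

Keep the hazards at $h^*$, and tilt the working law of $(A,C)$ by an arbitrary density bounded away from zero and infinity. Unbiasedness gives $E(\psi\mid A,C)=0$, that is,
\[
S_a^*(t)\psi_a^c(t)=-\int_0^t\psi_a^\top f_a^*\,ds .
\]
After a change on a null set this holds for all $t$. Put $\tilde w_a=\psi_a-\psi_a^c\one$. Differentiating gives $\psi_a^c(t)=-\int_0^t\tilde w_a^\top h_a^*$. Hence $\psi=\int\tilde w_A^\top dM^*$, which is \eqref{score} with $w_a=\rho_a^*S_a^*\tilde w_a$.

Conversely, \eqref{score} is a martingale integral when $h=h^*$, so it then has mean zero under every design. Under the working design and hazards $h$, its mean is
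\begin{equation}\label{mean}
\sum_a\int_0^\tau w_a^\top(h_a-h_a^*)\exp\left\{-\int_0^t\one^\top(h_a-h_a^*)\right\}dt .
\end{equation}
If $d$ is constant on $L_\beta$, the two exponential factors are equal. Then \eqref{mean} vanishes whenever $w(t)\perp L_\beta-L_\beta$.

Now suppose that \eqref{mean} vanishes for every $h$ with values in $L_\beta$. Take $\eta,\tilde\eta\in L_\beta$ and $0\le s<t$. Let $h$ equal $\tilde\eta$ on $[0,s)$, $\eta$ on $[t,t+\varepsilon)$, and $h^*$ elsewhere. Differentiate \eqref{mean} at $\varepsilon=0$. At every common Lebesgue point $t$ of $w_a$ and $w_a^\top h_a^*$ we obtain
\[
\sum_aw_a(t)^\top\{\eta_a-h_a^*(t)\}\exp\left\{-\int_0^s\one^\top(\tilde\eta_a-h_a^*)\right\}=0 .
\]
The case $s=0$ gives $w(t)^\top\{\eta-h^*(t)\}=0$, so $w(t)\perp L_\beta-L_\beta$. For $s>0$ we then get
\[
w_1(t)^\top\{\eta_1-h_1^*(t)\}\left[\exp\left\{\int_0^sd(h^*)-s\,d(\tilde\eta)\right\}-1\right]=0 .
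\]
If $d$ is not constant on $L_\beta$, the bracket is nonzero for some $\tilde\eta$. Therefore $w_1(t)^\top\eta_1$ is constant on $L_\beta$, and so is $w_0(t)^\top\eta_0$. By Assumption \ref{assH} and the implicit function theorem, the projection of $L_\beta$ onto either arm is open. Hence $w(t)=0$. \qed

\subsection{Proof of Lemma \ref{lem:aipw}}

Fix $a$ and $z$, and suppress both. The function
\[
W(s)=F(s)+\frac{S(s)}{\hat S(s)}\{\hat F(t)-\hat F(s)\}
\]
satisfies $W(0)=\hat F(t)$, $W(t)=F(t)$ and
\[
W'(s)=\frac{S(s)}{\hat S(s)}\left[\hat S(s)I_J-\{\hat F(t)-\hat F(s)\}\one^\top\right]\{h(s)-\hat h(s)\} .
\]
The second term of \eqref{aipw} has conditional mean $\int_0^t(\rho/\hat\rho)W'$. Therefore
\begin{equation}\label{bias}
E\{\tilde F(t)\mid Z\}-F(t|Z)=\int_0^t(\rho/\hat\rho-1)W'\,ds .
\end{equation}
By the Cauchy--Schwarz inequality its expectation is $O(tb_nc_n)$. Also $|\tilde F(t)|\lesssim t+|N(t)|$, so $E|\tilde F(t)|^2\lesssim t$. \qed

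\subsection{A lemma for the lower bounds}

A \emph{$\beta$-mixture} is an average $\int F\,d\Pi(F)$ of covariate-free curves $F$, each of which satisfies the model with effect $\beta$. The average need not satisfy the model.

\begin{lemma}\label{lem:mix}
There is $\kappa_0>0$ with the following property. If a $\beta$-mixture and a $\tilde\beta$-mixture have subdensities $f$ and $\tilde f$ with $n\|f-\tilde f\|_2^2\le\kappa_0$, then $\risk\ge|\beta-\tilde\beta|/4$.
\end{lemma}

\begin{proof}
Partition the covariate space into $M$ cells of equal probability. Assign to each cell an independent draw from $\Pi$. This defines a prior on laws in the model with effect $\beta$.

The conditional law of an observation is affine in $F$. So, given covariates in $n$ distinct cells, the marginal law of the data is that of an independent sample with subdensities $f$. The unconditional laws thus differ by at most $n^2/M$ in total variation. The same holds for $\tilde f$.

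Subdensities and survival probabilities are bounded below. Hence the squared Hellinger distance between single observations from $f$ and $\tilde f$ is $O(\|f-\tilde f\|_2^2)$ without censoring before $\tau$, and censoring cannot increase it. For small $\kappa_0$ and large $M$, the two marginal laws of the data are therefore within $1/2$ in total variation. The two Bayes risks of any estimator then sum to at least $|\beta-\tilde\beta|/2$.
\end{proof}

In both models the lemma gives $\risk\gtrsim n^{-1/2}$. In \eqref{modelH}, use two constant hazards that differ by a small multiple of $n^{-1/2}$ in a direction along which $g$ changes. In \eqref{modelG}, fix $x$ and change $\beta$ by that amount.

\subsection{Proofs of Theorem \ref{thm:tri}, Proposition \ref{prop} and Corollary \ref{cor}}

\step{Case (a).} Let $\delta$ be the value of $d$ on $L_\beta$. Then $S_1(t|z)=e^{-\delta t}S_0(t|z)$ for all $z$. With $\bar F$ in place of $F_n$, formula \eqref{est1} returns $\delta$ and
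\[
\eta=\frac{E\int_0^\tau h(t|Z)S_0(t|Z)dt}{E\int_0^\tau S_0(t|Z)dt}.
\]
This is an average of points of the convex set $L_\beta$, so $g(\eta)=\beta$. Integration by parts and the truncation give
\[
|\hat\eta-\eta|\lesssim|F_n(\tau)-\bar F(\tau)|+\int_0^\tau|F_n-\bar F| .
\]
Since $g$ is Lipschitz on $\bar K$, Lemma \ref{lem:aipw} finishes this case.

\step{Case (b), upper bounds.} The average $\eta=t_0^{-1}E\int_0^{t_0}h\,dt$ lies in $L_\beta$. The estimator \eqref{est2} has variance $O\{1/(nt_0)\}$ and bias
\[
\frac1{t_0}E\int_0^{t_0}\left(\frac{\rho_aS_a}{\hat\rho_a\hat S_a}-1\right)(h_a-\hat h_a)\,dt=O(b_nc_n+t_0c_n^2),
\]
because $|S_a(t)/\hat S_a(t)-1|\lesssim t\sup_s|h(s)-\hat h(s)|$. The stated choices of $t_0$ give the upper bounds of the theorem and the proposition.

\step{Case (b), lower bounds.} Take $\eta$ in a level set $L_\beta$ on which $d$ is not constant. As a convex manifold, $L_\beta$ is relatively open in $\eta+\mathcal V$, where $\mathcal V=\ker Dg(\eta)$.

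The linear map $d$ is nonzero on $\mathcal V$. So is $e\mapsto(\partial g/\partial h_1)e_1$, because the projection of $\mathcal V$ onto the treated arm is onto. Choose a unit vector $e\in\mathcal V$ outside both kernels. Put $\alpha_a=\one^\top e_a$ and $\tilde e=(\alpha_1e_1,\alpha_0e_0)$. Then
\[
Dg(\eta)\tilde e=(\alpha_1-\alpha_0)(\partial g/\partial h_1)e_1\ne0 .
\]

Let $\sigma(t)=ct$ for $t\le t_0$, and $\sigma(t)=c\{t_0(2t-t_0)\}^{1/2}$ for $t>t_0$. With $\Delta=c^2t_0$ we have
\[
0\le\sigma'\le c,\qquad \sigma\sigma'=c^2(t\wedge t_0),\qquad \sigma^2\le2\tau\Delta .
\]
For small $c$, the two hazards $\eta\pm\sigma'(t)e$ take values in $L_\beta$. Their equal mixture has, in arm $a$, the hazard
\[
\eta_a-\sigma'\tanh(\alpha_a\sigma)e_a=\eta_a-c^2(t\wedge t_0)\tilde e_a+O(\Delta^2).
\]
Compare it with the constant hazard $\eta-\Delta\tilde e$, whose effect is at distance $\gtrsim\Delta$ from $\beta$. The squared $L^2$ distance between the hazards, and hence between the subdensities, is $O(\Delta^2t_0+\Delta^4)=O(c^4t_0^3)$.

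Take $t_0=\kappa(nc^4)^{-1/3}$ with $\kappa$ small. Lemma \ref{lem:mix} gives $\risk\gtrsim(c^2/n)^{1/3}$, and all hazards used are within $c$ of $\eta$. This proves the proposition. A fixed $c$ gives the bound in the theorem.

\step{Case (c).} A relatively closed subset of $K$ that is not convex is not midpoint convex. So there are $\eta^\pm\in L_\beta$ whose midpoint $\eta$ has $g(\eta)\ne\beta$. Consider the two hazards that alternate between $\eta^+$ and $\eta^-$, in opposite phases, on intervals of length $\varepsilon$.

As $\varepsilon\to0$, both survival functions in arm $a$ converge uniformly to $\exp(-t\one^\top\eta_a)$. The subdensities of their equal mixture therefore converge uniformly to those of the constant hazard $\eta$. Lemma \ref{lem:mix} gives $\risk\ge|g(\eta)-\beta|/4$ for every $n$.

\step{Corollary \ref{cor}.} Here $L_\beta$ is a product over the causes. So $d$ is constant on it exactly when each difference $h_{1j}-h_{0j}$ is constant on its factor. This fails if $j\notin\mathcal J$. For $j\in\mathcal J$, it says that each level curve of $g_j$ lies in a segment $h_{1j}-h_{0j}={\rm constant}$ of the open square. The curve is open and closed in that segment, so the two coincide. This proves necessity. Sufficiency follows from case (a). \qed

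\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Part (a)}

Let $F$ solve \eqref{modelG} with effect $\beta$, and put $\omega(t)=\Psi_t(\beta;F)$. We have $|u|\lesssim t$ and $|\int_0^tB^\top u|\lesssim t^m$. By \eqref{normal} and \eqref{order}, for small $t$ and uniformly in $\beta$,
\[
|\omega'|=\left|Q\left(t,u,\int_0^tB^\top u+\omega,u';\beta\right)\right|\lesssim t^k+|\omega| .
\]
Gronwall's inequality gives $|\Psi_t(\beta;F)|\lesssim t^{k+1}$. Since $\Psi_t$ is affine in $F$, the same bound holds for $\bar F$.

When $k\ge1$, the function $\Phi(0,0,0,\lambda;\gamma)$ is affine in $\lambda$ for every $\gamma$. Let $\bar x$ be the $x$ component of $\bar F$. Differentiating the definition of $\Psi_t$ and using $\bar F(t)=O(t)$ gives
\begin{equation}\label{slope}
\partial_\gamma\Psi_t(\gamma;\bar F)=-t\,\partial_\beta\Phi\{0,0,0,\bar x(t)/t;\gamma\}+O(t^2).
\end{equation}
As $\bar x(t)/t\in D$, this is at most a negative constant times $t$, for all small $t$. By the definition of $\hat\beta$,
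\begin{align*}
t_0|\hat\beta-\beta|&\lesssim|\Psi_{t_0}(\beta;\bar F)|+\sup_\gamma|\Psi_{t_0}(\gamma;F_n)-\Psi_{t_0}(\gamma;\bar F)|\\
&\lesssim t_0^{k+1}+|F_n(t_0)-\bar F(t_0)|+\int_0^{t_0}|F_n-\bar F| .
\end{align*}
Lemma \ref{lem:aipw} gives $E|\hat\beta-\beta|\lesssim t_0^k+(nt_0)^{-1/2}+b_nc_n$, as required.

\subsubsection{Part (b) when $k=0$ or $k=\infty$}

The case $k=\infty$ was noted after Lemma \ref{lem:mix}.

If $k=0$, then $\Phi(0,0,0,\cdot\,;\beta)$ has a nonzero second derivative in some direction $e$, at some $\lambda\in D$ and some interior $\beta$. Suppose that it is positive; otherwise reverse the sign of $\Delta$ below. If $\tau$ is small, then along all solutions $\partial_\beta\Phi>0$ and $s\mapsto\Phi(t,x,y,\lambda+se;\beta)$ is uniformly convex on a fixed interval around zero.

Let $F=(x,y)$ be the solution with $x'=\lambda$ and effect $\beta+\Delta$, for a small fixed $\Delta>0$. In that interval there is a unique $s(t)>0$, continuous in $t$, such that
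\[
\tfrac12\sum_\pm\Phi\{t,x,y,\lambda\pm s(t)e;\beta\}=\Phi(t,x,y,\lambda;\beta+\Delta).
\]
Take the two solutions with effect $\beta$ and nuisance $\lambda\pm s(t)\,{\rm sgn}(\sin Mt)\,e$. By the Riemann--Lebesgue lemma and Gronwall's inequality, both converge uniformly to $F$ as $M\to\infty$. By the last display, the average of their derivatives converges to $F'$ in $L^2$. Lemma \ref{lem:mix} gives $\risk\ge|\Delta|/4$.

\subsubsection{Part (b) when $1\le k<\infty$}

We build a mixture and perturb its members so as to cancel a change in $\beta$. Steps 1--3 solve the linearized problem, and are also valid for $k=0$. A smooth function is \emph{flat} if it and all its derivatives vanish at zero.

\step{Step 1: linearization.} Choose an interior $\beta_0$ at which the leading coefficients in \eqref{order} do not vanish identically. This excludes finitely many values. We use the coordinates for $\gamma=\beta_0$ throughout, and write $B=t^{m-2}\tilde B$ if $m<\infty$.

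A \emph{path} is a Lipschitz function $u$ with $u(0)=0$ and $\|u'\|_\infty$ small. Put
\[
q[u]=\left(\frac ut,\ t^{-m}\int_0^tB^\top u,\ u'\right).
\]
If $m=\infty$, the middle coordinate is omitted here and below. For the solution with path $u$ and effect $\beta_0+\Delta$, the function $\omega=v-\int_0^tB^\top u$ obeys
\[
\omega'=G(t,q[u],\omega,\Delta),\qquad\omega(0)=0 .
\]
The function $G$ is analytic for $t\in[0,\tau]$ and small $(q,\omega,\Delta)$. At $\Delta=0$ and $q=(U,V,L)$ it equals $Q(t,tU,t^mV+\omega,L;\beta_0)$. Hence $G$ and $\partial_qG$ vanish at $(t,0,0,0)$, and
\[
G(t,q,0,0)=t^k\{G_0(q)+O(t)\}
\]
for a nonconstant analytic $G_0$. With Gronwall's inequality this gives
\begin{equation}\label{Gbound}
|G|+|\partial_qG|+|\partial_q^2G|\lesssim t^k+|\omega|+|\Delta|,\qquad|\omega|\lesssim t^{k+1}+|\Delta|t .
\end{equation}
The map $f\mapsto(u',\omega')$ is an affine isomorphism of $L^2$. It therefore suffices to compare mixtures through their means of $u'$ and $\omega'$.

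Choose $q^*$ close to zero with $\nabla G_0(q^*)\ne0$. Then choose $e\in\R^{2J-1}$ such that
\[
(e^\top\partial_UG_0,\ \partial_VG_0,\ e^\top\partial_LG_0)(q^*)\ne0
\]
and, if $m<\infty$, $\tilde B(0)^\top e=1$. A generic $e$ works after scaling. If $m<\infty$, take $\tau_0$ so small that $\tilde B^\top e$ has no zero on $[0,\tau_0]$.

A scalar function $\zeta$ generates the perturbation
\[
\xi=\frac{(t^m\zeta)'}{B^\top e}\,e\quad(m<\infty),\qquad \xi=t\zeta e\quad(m=\infty).
\]
Put $\Xi\zeta=(\xi/t,\zeta,\xi')$. If $\zeta$ is flat, then $q[\xi]=\Xi\zeta$. The operator $\Xi$ is a vector polynomial of degree at most two in $t\partial_t$, with coefficients analytic in $t$. Freezing these at $t=0$ gives $\Xi_0(t\partial_t)$, where in the two cases
\[
\Xi_0(s)=\{(s+m)e,\ 1,\ (s+m)(s+1)e\},\qquad \Xi_0(s)=\{e,\ (s+1)e\}.
\]
By the choice of $e$, the polynomial $\nabla G_0(q^*)^\top\Xi_0(s)$ is not zero.

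Evaluating the derivatives of $G$ along a path $u$ with $\Delta=0$, define
\begin{equation}\label{D}
\Gamma_u\zeta=(\partial_qG)^\top\Xi\zeta,\qquad
\mathcal D_u\zeta(t)=\Gamma_u\zeta(t)+\partial_\omega G(t)\int_0^te^{\int_s^t\partial_\omega G}\,\Gamma_u\zeta(s)\,ds .
\end{equation}
For flat $\zeta$, $\mathcal D_u\zeta$ is the derivative of $\omega'$ in the direction $\xi$. We use \eqref{D} as a definition whenever $\Gamma_u\zeta$ is integrable. Note that $\|\mathcal D_u\zeta\|_2\lesssim\|\Gamma_u\zeta\|_2$, and that $\mathcal D_u=0$ for the zero path.

\step{Step 2: solving up to a flat error.} The gradient of $G_0$ may vanish along all straight paths, so we use paths that are periodic in $\log t$. For a smooth $2\pi$-periodic function $U$ and $\theta\in[0,2\pi)$, let
\[
u^\theta(t)=tU(\vartheta),\qquad\vartheta=\log t+\theta .
\]
Then $q[u^\theta](t)=q(t,\vartheta)$, where
\[
q(t,\vartheta)=\left(U(\vartheta),\ \int_0^1\sigma^{m-1}\tilde B(t\sigma)^\top U(\vartheta+\log\sigma)\,d\sigma,\ U(\vartheta)+U'(\vartheta)\right).
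\]
The linear map $U\mapsto q(0,0)$ is onto, because $U$ can be altered away from $2\pi\mathbb Z$ and $\tilde B(0)\ne0$. Using a fixed right inverse, choose $U$ with $q(0,0)=q^*$. It is small because $q^*$ is.

Call a function of $(t,\theta)$ \emph{regular} if it is a smooth function of $(t,\vartheta)$ on $[0,\tau]\times\R/2\pi\mathbb Z$. The solution $\omega^\theta$ along $u^\theta$ with $\Delta=0$ is regular. Indeed, $\tilde\omega(\sigma)=\omega^\theta(t\sigma)$ solves
\[
\tilde\omega'=t\,G\{t\sigma,q(t\sigma,\vartheta+\log\sigma),\tilde\omega,0\},\qquad0<\sigma\le1,
\]
and the right side has bounded derivatives of every order in $(t,\vartheta,\tilde\omega)$. Since $\omega^\theta=O(t^{k+1})$, the function $t^{-k}\partial_qG$ is regular along $u^\theta$, with value $\nabla G_0\{q(0,\vartheta)\}$ at $t=0$.

The polynomial $\nabla G_0\{q(0,\vartheta)\}^\top\Xi_0(s)$ is nonzero at $\vartheta=0$, so one of its Fourier coefficients in $\vartheta$ is nonzero. Thus, for some integer $l$,
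\[
P(s)=\frac1{2\pi}\int_0^{2\pi}\exp({\rm i}l\vartheta)\,\nabla G_0\{q(0,\vartheta)\}^\top\Xi_0(s+{\rm i}l)\,d\vartheta
\]
is a nonzero polynomial of degree at most two. For complex $\zeta$ define
\[
\zeta^\theta=\exp({\rm i}l\vartheta)\,\zeta,\qquad \mathcal L\zeta=\frac1{2\pi}\int_0^{2\pi}\mathcal D_{u^\theta}\zeta^\theta\,d\theta .
\]

Let $\mathcal A$ be the set of polynomials in $\log t$ with coefficients in $C^\infty[0,\tau]$. Take an integer $j\ge0$ and $\zeta\in t^{j-k}\mathcal A$. Then $\Gamma_{u^\theta}\zeta^\theta$ is $t^j$ times a polynomial in $\log t$ with regular coefficients. The substitution $s=t\sigma$ shows that the integral term in \eqref{D} has the same form, with an extra factor $t$.

At fixed $t$, averaging over $\theta$ is averaging over $\vartheta$. Hence $\mathcal L$ maps $t^{j-k}\mathcal A$ into $t^j\mathcal A$ without raising the degree in $\log t$. For every polynomial $p$,
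\begin{equation}\label{indicial}
\mathcal L\{t^{j-k}p(\log t)\}-t^j\{P(j-k+\partial)p\}(\log t)\in t^{j+1}\mathcal A ,
\end{equation}
where $\partial$ differentiates $p$.

The equation $P(j-k+\partial)p=\tilde p$ has a polynomial solution for every polynomial $\tilde p$. Its degree exceeds that of $\tilde p$ by the multiplicity of $j-k$ as a root of $P$, and these multiplicities sum to at most two over all $j$. So for $r\in t\mathcal A$ we can solve $\mathcal L\zeta=r$ formally, one power of $t$ at a time, with bounded degree in $\log t$.

By Borel's lemma, every formal power series is the Taylor series of a smooth function. Applying it to each power of $\log t$ gives $\zeta\in t^{1-k}\mathcal A$ such that $\mathcal L\zeta-r\in t^j\mathcal A$ for all $j$. This difference is flat.

\step{Step 3: removing the flat error.} For $\theta=0$, the operator $\Gamma_{u^\theta}$ has a nonzero coefficient at $t_1=\exp(-2\pi M)$ when the integer $M$ is large. Approximate the derivative of this path by polynomials, boundedly, in $L^1$ and at $t_1$. We obtain a polynomial path $u^*$ for which $\Gamma_{u^*}$ is not zero. It is a linear differential operator of order at most two, with coefficients analytic on $[0,\tau]$. Decrease $\tau_0$ so that its leading coefficient has no zero on $(0,\tau_0]$.

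We use the following result of Malgrange (1974, Th\'eor\`eme 7.1, applied to the formal solution zero). \emph{If $j$ is a positive integer, $\Omega$ is a smooth matrix function and $r$ is flat, then the system $t^jX'=\Omega(t)X+r(t)$ has a flat solution near zero.}

It follows that $\Gamma_{u^*}\zeta=r$ has a flat solution near zero for every flat $r$. If the operator has order zero, this is just division. The solution extends to $[0,\tau]$ because the leading coefficient does not vanish on $(0,\tau]$.

The equation $\mathcal D_{u^*}\zeta=r$ is equivalent to $\Gamma_{u^*}\zeta=r-\partial_\omega G\int_0^tr$. Hence $\mathcal D_{u^*}$ maps the flat functions onto the flat functions. Together with Step 2, for each $r\in t\mathcal A$ there are $\zeta\in t^{1-k}\mathcal A$ and a flat $\zeta^*$ with
\begin{equation}\label{onto}
\mathcal L\zeta+\mathcal D_{u^*}\zeta^*=r .
\end{equation}

\step{Step 4: the two mixtures.} The first mixture has effect $\beta_0$. It gives weight $1/3$ to the family $u^\theta$ with $\theta$ uniform, $1/3$ to $u^*$, and $1/3$ to the zero path. Let $r/3$ be the mean of $\partial_\Delta\omega'$ at $\Delta=0$ under this mixture. By regularity, $r\in C^\infty[0,\tau]$.

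Let $\nu\le2$ be the multiplicity of $-k$ as a root of $P$. For small $t_0>0$ put
\[
\zeta_0=-\frac{r(0)}{P^{(\nu)}(-k)}\,t^{-k}\log^\nu(t/t_0).
\]
By \eqref{indicial}, $\mathcal L\zeta_0+r\in t\mathcal A$ for every $t_0$. It is therefore a polynomial in $\log t_0$, of degree at most $\nu$, with coefficients in $t\mathcal A$. Applying \eqref{onto} to each coefficient gives a solution of
\begin{equation}\label{cancel}
r+\mathcal L\zeta+\mathcal D_{u^*}\zeta^*=0 .
\end{equation}
Both $\zeta-\zeta_0$ and $\zeta^*$ are polynomials in $\log t_0$ whose coefficients are fixed elements of $t^{1-k}\mathcal A$.

Consequently, uniformly in $\theta$ and $t_0$, each $\tilde\zeta\in\{\zeta^\theta,\zeta^*\}$ satisfies
\begin{equation}\label{size}
t^k\sum_{i\le2}|(t\partial_t)^i\tilde\zeta|\lesssim
\begin{cases}1+\log^2(t/t_0),&t\le2t_0,\\ (t/t_0)^{1/8},&t\ge t_0 .\end{cases}
\end{equation}
For the second bound we used $t|\log t_0|^M\lesssim(t/t_0)^{1/8}$, which holds for any fixed $M$.

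Multiply $\zeta^\theta$ and $\zeta^*$ by $\chi(t/t_0)$, where $\chi$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. This changes $\Gamma_{u^\theta}\zeta^\theta$ and $\Gamma_{u^*}\zeta^*$ only on $[0,2t_0]$. By \eqref{size}, the changes are $O(t_0^{1/2})$ in $L^2$. So \eqref{cancel} still holds up to an $L^2$ error $O(t_0^{1/2})$. Since $r$ is real and each $\mathcal D_u$ has real coefficients, we may replace $\zeta^\theta$ and $\zeta^*$ by their real parts.

Let $\xi^\theta$ and $\xi^*$ be the resulting perturbations, and let $\Delta=\kappa t_0^k$. The second mixture has effect $\beta_0+\Delta$, the same weights as the first, and the paths
\[
u^\theta+\Delta\xi^\theta,\qquad u^*+\Delta\xi^*,\qquad-\Delta\left(\frac1{2\pi}\int_0^{2\pi}\xi^\theta d\theta+\xi^*\right).
\]
The mean path is unchanged. By \eqref{size}, the change in each $q[u]$ is at most a constant times $\kappa\,\varepsilon(t)$, where
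\[
\varepsilon(t)=(t_0/t)^{k-1/8}I(t\ge t_0)\le1 .
\]
All the paths are therefore admissible for a small fixed $\kappa$. To first order, the mean of $\omega'$ changes by $O(\Delta t_0^{1/2})$ in $L^2$.

\step{Step 5: the remainder.} Move each path and its effect linearly from the first mixture to the second. Let a dot denote differentiation along this segment. By \eqref{Gbound}, $|\partial_qG|+|\partial_q^2G|\lesssim t^k$ wherever $\varepsilon(t)\ne0$. Hence
\[
|\dot\omega'|\lesssim t^k\varepsilon+\Delta+|\dot\omega|,
\]
and Gronwall's inequality gives $|\dot\omega|+\Delta\lesssim t_0^k(1+t/t_0)^{1/8}$. Differentiating again and using $k\ge1$,
\begin{align*}
|\ddot\omega'|&\lesssim t^k\varepsilon^2+\varepsilon(|\dot\omega|+\Delta)+(|\dot\omega|+\Delta)^2+|\ddot\omega|\\
&\lesssim t_0^k(1+t/t_0)^{-3/4}+|\ddot\omega| .
\end{align*}
The first term has $L^2$ norm $O(t_0^{k+1/2})$. By Gronwall's inequality, so does $\ddot\omega'$.

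By Taylor's formula and Step 4, the two mixtures satisfy $\|f-\tilde f\|_2^2\lesssim t_0^{2k+1}$. Their effects differ by $\kappa t_0^k$. Taking $t_0$ to be a small multiple of $n^{-1/(2k+1)}$, Lemma \ref{lem:mix} gives $\risk\gtrsim n^{-k/(2k+1)}$.

\medskip\noindent\underline{\it Remark 3}: In Steps 1--5, the condition $\tau\le\tau_0$ only excludes zeros of $\tilde B^\top e$ and of the leading coefficient of $\Gamma_{u^*}$. In the transformation models of Section \ref{sec:app} we have $B\equiv0$, and the coordinate $e_1$ of $e$ along $x_1$ is nonzero. Take $u^*(t)=\kappa te$ with $\kappa$ small. The leading coefficient is then
\[
te_1\left[\varphi_{\beta_0}'\{t(\lambda_{01}+\kappa e_1)\}-\varphi_{\beta_0}'(t\lambda_{01})\right].
\]
If $\varphi_{\beta_0}''$ has no zero, this is nonzero on $(0,\tau]$, and no restriction on $\tau$ is needed.

\subsubsection{Part (c)}

Let $k=\infty$ and fix a small $t_0$. Compute \eqref{aipw} from the working law, and put $\psi=\Psi_{t_0}(\beta;\tilde F)$. By \eqref{bias}, its conditional mean is $\Psi_{t_0}(\beta;F)$ if either the design or the hazards are correct. By the proof of part (a), this is zero when the true effect is $\beta$. By \eqref{slope}, applied to $F$, it is nonzero otherwise.

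Now let $k<\infty$, and let $\psi$ be a doubly robust score at $\beta_0$. Under the working design, its mean is a continuous affine functional of $f$. We can therefore write it as
\[
a_0+\int_0^\tau a_1^\top u'+\int_0^\tau a_2\,\omega',\qquad a_1,a_2\in L^2 .
\]
It vanishes for all solutions with effect $\beta_0$. The zero path gives $a_0=0$. At the zero path $\omega'$ has zero derivative in every direction, so $a_1=0$. Differentiating at $u^*$ gives $\int a_2\,\mathcal D_{u^*}\zeta=0$ for every flat $\zeta$. By Step 3, $a_2$ is orthogonal to all flat functions, and hence $a_2=0$.

Thus \eqref{mean} vanishes for all bounded hazards, whether or not they satisfy the model. Its derivative at $h^*$ gives $w=0$, so $\psi=0$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
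\item Dukes, O., Martinussen, T., Tchetgen Tchetgen, E. J., and Vansteelandt, S. (2019). On doubly robust estimation of the hazard difference. \emph{Biometrics} 75, 100--109.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49, 403--409.
\item Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. \emph{Journal of the American Statistical Association} 94, 496--509.
\item Gabriel, E. E., Sachs, M. C., Waernbaum, I., Goetghebeur, E., Blanche, P. F., Vansteelandt, S., Sj\"olander, A., and Scheike, T. (2024). Propensity weighting plus adjustment in proportional hazards model is not doubly robust. \emph{Biometrics} 80. arXiv:2310.16207.
\item Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. \emph{Econometrica} 67, 1001--1028.
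\item Hou, J., Bradic, J., and Xu, R. (2023). Treatment effect estimation under additive hazards models with high-dimensional confounding. \emph{Journal of the American Statistical Association} 118, 327--342.
\item Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Annals of Statistics} 24, 1572--1585.
\item Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\item Malgrange, B. (1974). Sur les points singuliers des \'equations diff\'erentielles. \emph{L'Enseignement Math\'ematique} 20, 147--176.
\item Martinussen, T. and Vansteelandt, S. (2013). On collapsibility and confounding bias in Cox and Aalen regression models. \emph{Lifetime Data Analysis} 19, 279--296.
\item Ozenne, B. M. H., Scheike, T. H., St{\ae}rk, L., and Gerds, T. A. (2020). On the estimation of average treatment effects with right-censored time to event outcome and competing risks. \emph{Biometrical Journal} 62, 751--763.
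\item Rava, D. and Xu, R. (2023). Doubly robust estimation of the hazard difference for competing risks data. \emph{Statistics in Medicine} 42, 799--814. arXiv:2112.09535.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.
\item Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statistica Sinica} 11, 920--936.
\item Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika} 97, 171--180.
\item Vansteelandt, S., Dukes, O., Van Lancker, K., and Martinussen, T. (2024). Assumption-lean Cox regression. \emph{Journal of the American Statistical Association} 119, 475--484.
\item Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.
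\end{list}

\end{document}
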